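# Smooth Latent Dynamics for Text Generation Cost a Worst-Case Factor of log T / log log T in Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous-time latent language model (Jia, 2026) replaces the attention cache by a state in $\mathbb R^d$ that follows a token-driven ODE. We determine how $d$ must grow with the horizon $T$ in the worst case. We allow unlimited numerical precision and arbitrary time-dependent vector fields. We require a constant Lipschitz bound on the field, and polynomial bounds on its size and on the Lipschitz constant of the policy.

Consider reference models whose predictions over any $k$ further tokens can be described with $O(\eta(k+\log T))$ bits, where $1\le\eta\lesssim T/\log T$. If the Jacobian of the field must be $2^\sigma$-Lipschitz, with $\sigma\ge\log T$, then the worst-case dimension is $\Theta(\eta\,g(T/(\eta\sigma)))$, where $g(\lambda)=\log(\lambda+16)/\log\log(\lambda+16)$. In particular, an explicit retrieval task can be represented in constant dimension when second derivatives are unrestricted, but needs dimension $\Theta(\log T/\log\log T)$ when they are polynomially bounded.

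## 1. Introduction

Recurrent language models are attractive because their state does not grow during generation. In the CT-LLM of Jia (2026), each token selects a vector field, the state follows that field for one unit of time, and a policy reads the next-token distribution from the state. The reported memory cost is $O(d)$, independent of the sequence length. The accompanying analysis assumes that both the field and its Jacobian are Lipschitz. We ask how far the memory claim can be pushed under these assumptions: when can $d$ itself be independent of $T$?

Counting the bits of the state does not answer this question, since one real number can store an entire text. A Lipschitz flow, however, can only bring $O(dk)$ bits into view within $k$ tokens. Hence $d$ is at least a constant times the *lookahead rate* of the reference model, which is the number of bits per token needed to describe its near future.

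We show that the assumption on the Jacobian creates a second obstruction, and we find its exact worst-case order. The hard task moves nested windows over a stored text and revisits the same data at every time scale. A merely Lipschitz flow can serve different time scales independently, using different digits of the same coordinates. A smooth flow is almost linear on small sets, so all scales must draw on one common budget.

We make three contributions.

- **A lower bound beyond counting.** Some reference of constant lookahead rate needs $d(1+L)=\Omega(\log T/\log\log T)$, where $L$ is the Lipschitz constant of the field and the other regularity bounds are polynomial in $T$. This holds even if a small constant KL error is allowed (Theorem 4.5).
- **A matching construction.** Every reference of constant lookahead rate, with token probabilities at least $e^{-T}$, has an exact model of dimension $O(\log T/\log\log T)$. Its field has bounded first and second derivatives in the state (Theorem 4.6).
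- **The full tradeoff.** The two bounds match up to constants across lookahead rates and second-derivative bounds (Corollary 4.7). The extra factor survives second derivatives of size $2^{T^{0.99}}$ and disappears at size $2^T$.

These are asymptotic results about representation. The construction uses exact real arithmetic, and we do not bound the size of a network computing its field or policy.

## 2. Related Work

**Memory bounds for recurrent language models.** The lower bounds for copying (Jelassi et al., 2024) and index lookup (Bhattamishra et al., 2024) count states of finite precision. Feng & Meng (2026) show, for finite-state machines, that maintaining a summary can cost more than describing it. Zhou (2026) gives a capacity bound for Lipschitz recurrences that charges each coordinate for its expansion over the whole horizon. These arguments do not use second derivatives. They cannot yield our main lower bound, because our hard task has a Lipschitz model of constant dimension.

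**Real-time and analog computation.** Counting the prefixes that short continuations can distinguish goes back to Hartmanis & Stearns (1965). Siegelmann & Sontag (1994) used Cantor encodings and showed that $k$ steps of an analog network depend on $O(k)$ digits. Proposition 4.3 is a routine combination of these ideas. Moore (1990) represented tapes by smooth dynamics, and Moore (1998) proved real-time lower bounds for algebraic classes of maps. Our construction also uses geometrically growing buffers (Hennie & Stearns, 1966), uncomputation (Bennett, 1973) and additive couplings (Dinh et al., 2015).

**Entropy of smooth dynamics.** Smoothness is known to limit entropy at small scales (Yomdin, 1987; Downarowicz & Newhouse, 2005). Luo & Yang (2026) and the preprint arXiv:2612.32212 construct symbolic extensions in every dimension by analyzing the small singular values of the linearized orbit equations. These are the works closest to ours in technique. Lemmas A.1 and A.2 are finite-horizon versions of that idea, proved here with explicit dependence on $d$ and $L$. We combine them with an accounting of information over a tree of time intervals, in the spirit of Pătraşcu & Demaine (2006). To our knowledge, the resulting dimension bound and the matching smooth construction are new.

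## 3. Formulation and Preliminaries

**Notation.** The alphabet $\mathcal A\supseteq\{0,1,\#\}$ is fixed, as is an exponent $\kappa\ge40$. Constants depend only on $|\mathcal A|$ and $\kappa$, and $T$ is sufficiently large. Logarithms and entropies are in base 2, and KL divergence is in nats. Norms are Euclidean or operator norms. We put $\ell=\lceil\log T\rceil$ and
$$g(\lambda)=\frac{\log(\lambda+16)}{\log\log(\lambda+16)}.$$
For $\lambda\ge0$ this function is increasing and at least 2.

**Reference model.** A *history* is a word of length less than $T$. It includes the prompt. A reference assigns to each history $w$ a distribution $\pi_{\rm ref}(\cdot\mid w)$ on $\mathcal A$, with all probabilities at least $e^{-T}$.

**Latent model.** A model of dimension $d$ consists of an initial state $X_0\in\mathbb R^d$, a policy $\pi(\cdot\mid X)$ and dynamics
$$dX_s=b(s,X_s,a_t)\,ds,\qquad s\in(t,t+1].$$
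As in Jia (2026), the prompt is encoded by these same dynamics. We write $X(w)$ for the state after $w$. The model may depend on $T$ and on the reference.

**Performance metrics.** A model is *$\varepsilon$-accurate* if $|\ln\pi(a\mid X(w))-\ln\pi_{\rm ref}(a\mid w)|\le\varepsilon$ for all $w$ and $a$. It is *exact* if $\varepsilon=0$. For a prompt distribution $\mu$, its *KL error* is the regularizer of Jia (2026),
$$\mathbb E_{x\sim\mu}\,\mathrm{KL}\big(\mathbb P(\cdot\mid x,\pi)\,\|\,\mathbb P(\cdot\mid x,\pi_{\rm ref})\big).$$

## 4. The Dimension of Smooth Latent Dynamics

### 4.1. Regularity and Lookahead

**Assumption 4.1 ($(L,\sigma)$-Regularity).** The functions $b$ and $\partial b/\partial X$ are continuous on each token interval, and:

- **Boundedness:** $\|b\|\le T^\kappa$.
- **Lipschitzness:** $b$ is $L$-Lipschitz in $X$, and each $\ln\pi(a\mid\cdot)$ is $T^\kappa$-Lipschitz.
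- **Smoothness:** $\partial b/\partial X$ is $2^\sigma$-Lipschitz in $X$.

The conditions on $b$ quantify the constants $B$, $L_b$ and $L_{\partial X}$ of Jia (2026). We add the condition on the policy, because an unrestricted policy could decode the whole text from a single coordinate.

**Definition 4.2 (Lookahead Rate).** For histories $w,w'$ of equal length, let
$$\rho_k(w,w')=\max_{|v|\le k,\ |wv|<T}\ \max_a\big|\ln\pi_{\rm ref}(a\mid wv)-\ln\pi_{\rm ref}(a\mid w'v)\big|.$$
Let $H_k(\varepsilon)$ be the maximum over $t<T$ of the logarithm of the least size of an $\varepsilon$-net in $(\mathcal A^t,\rho_k)$. The lookahead rate is
$$\operatorname{rate}_\varepsilon=\max_{k\ge0}\frac{H_k(\varepsilon)}{k+\ell}.$$

**Proposition 4.3 (Counting Bound).** *If $\varepsilon\ge T^{-\kappa}$, every $\varepsilon$-accurate $(L,\sigma)$-regular model satisfies $d(1+L)\ge c\operatorname{rate}_{3\varepsilon}$, whatever the value of $\sigma$.*

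*Proof.* Each token map is $e^L$-Lipschitz. So two histories of equal length whose states are within $r=\varepsilon T^{-\kappa}e^{-Lk}$ have $\rho_k\le3\varepsilon$. All states lie within $T^{\kappa+1}$ of $X_0$, so a maximal $r$-separated set of them has at most $(1+2T^{\kappa+1}/r)^d$ points. Hence $H_k(3\varepsilon)\le Cd(1+L)(k+\ell)$. □

### 4.2. A Lower Bound from Smoothness

A *retrieval task* is a set of prompts, each with a correct answer in $\{0,1\}$. Its prompt distribution $\mu$ is uniform. After a prompt, its reference gives probability $0.98$ to the correct answer and spreads the rest evenly. After any other history, the reference is uniform.

**Definition 4.4 (Hierarchical Retrieval).** Fix positive integers $\eta,\sigma,J$ and an even integer $M$. Put $k_j=\sigma M^j$ and $n=k_J$. For $0\le t<n$, write $\lfloor t/\sigma\rfloor=\sum_{i<J}t_iM^i$ in base $M$. For $0\le j\le J$, let $B_j(t)$ be the block of $\eta k_j$ consecutive indices starting at
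$$\eta\sum_{i=j}^{J-1}\big(t_i\bmod (M/2)\big)\,k_i .$$
A *query* is a triple $(j,t,i)$ with $0\le j<J$, $t\in[0,n)$ a multiple of $k_j$, and $i\in B_j(t)$. For each query and each data string $D\in\{0,1\}^{\eta n}$ there is a prompt
$$D\ \#^t\ \langle i\rangle\ \#^{k_j},$$
where $\langle i\rangle$ is $i$ written with $\ell$ bits. The correct answer is $D_i$.

Thus a query into a larger block is followed by a longer delay. This keeps the lookahead rate small.

**Theorem 4.5 (Lower Bound).** *Let $\eta\ge1$ and $\sigma\ge\ell$ be integers with $\eta\ell\le T$. There is a retrieval task with $\operatorname{rate}_0\le3\eta$ and the following property. Every $(L,\sigma)$-regular model whose first response token is correct with probability at least $0.9$ under $\mu$ satisfies*
$$d(1+L)\ge c\,\eta\,g\!\left(\frac{T}{\eta\sigma}\right).$$
*The same conclusion holds for every $(L,\sigma)$-regular model with KL error at most $0.01$.*

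*Proof.* See Appendix A.1. The task is hierarchical retrieval whenever $T/(\eta\sigma)$ exceeds a constant. □

The proof uses only the size of the states, the regularity of the policy, and the first two derivatives of the token maps. It does not use invertibility. It also covers the Euler discretization of a regular model, with any number of steps per token.

### 4.3. A Matching Construction

**Theorem 4.6 (Upper Bound).** *There is a constant $L_0$ with the following property. Let $1\le\eta\le T$ and $\sigma\ge\ell$ be integers, and let $\varepsilon\ge0$. Every reference with $\operatorname{rate}_\varepsilon\le\eta$ has an $\ell\varepsilon$-accurate, $(L_0,\sigma)$-regular model with*
$$d\le C\,\eta\,g\!\left(\frac{T}{\eta\sigma}\right).$$
*When $\sigma=\ell$, the Lipschitz constant of $\partial b/\partial X$ in $X$ is $O(1)$.*

*Proof.* See Appendix A.2. □

The state in this construction determines the whole history. So the decoding map postulated in Definition 4.3 of Jia (2026) exists at no extra cost.

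**Corollary 4.7 (Tight Tradeoff).** *Let $\eta$ and $\sigma$ be as in Theorem 4.5. In the worst case over references with $\operatorname{rate}_0\le3\eta$, the least dimension of an exact $(L_0,\sigma)$-regular model is $\Theta(\eta\,g(T/(\eta\sigma)))$. The order is unchanged if we ask only for KL error $0.01$ and also take the worst case over $\mu$.*

*Proof.* Combine Theorem 4.5 with Theorem 4.6, applied with $\varepsilon=0$ and rate bound $3\eta$. □

## 5. Examples

Table 1 gives the least dimension of an exact model with $L=L_0$ for two tasks. Plain retrieval is defined in Appendix A.1.

*Table 1.* Dimension with weak and strong bounds on second derivatives.

| Task | $\operatorname{rate}_0$ | $\sigma=T$ | $\sigma=\ell$ |
|---|---|---|---|
| Hierarchical retrieval (Theorem 4.5 with $\eta=1$, $\sigma=\ell$) | $O(1)$ | $\Theta(1)$ | $\Theta(\log T/\log\log T)$ |
| Plain retrieval from $\Theta(T)$ bits | $O(T/\log T)$ | $\Theta(T/\log T)$ | $\Theta(T/\log T)$ |

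**General references.** Every reference has $H_k(0)\le T\log|\mathcal A|$. Theorem 4.6 therefore gives it an exact smooth model of dimension $O(T/\log T)$, and the second row shows that this order is optimal.

**Copying.** Suppose the distribution of $a_t$ depends only on $t$ and $a_{t-N}$, for one delay $N$ that may be as large as $T/2$. Then $H_k(0)\le(k+1)\log|\mathcal A|$, so dimension $O(\log T/\log\log T)$ suffices. With unlimited precision, copying is much easier than plain retrieval.

## 6. Conclusion

Under Assumption 4.1 with $L=L_0$, the lookahead rate determines the latent dimension up to a factor $O(\log T/\log\log T)$ and a logarithmic change in accuracy. The factor in the dimension cannot be improved when second derivatives are polynomially bounded. Smoothness of the Jacobian, adopted by Jia (2026) to analyze training, thus also restricts which references a state of fixed dimension can represent.

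## References

- Bennett, C. H. Logical reversibility of computation. *IBM J. Res. Dev.*, 1973.
- Bhattamishra, S., Hahn, M., Blunsom, P., and Kanade, V. Separations in the representational capabilities of Transformers and recurrent architectures. *NeurIPS*, 2024.
- Dinh, L., Krueger, D., and Bengio, Y. NICE: Non-linear independent components estimation. *ICLR Workshop*, 2015.
- Downarowicz, T. and Newhouse, S. Symbolic extensions and smooth dynamical systems. *Invent. Math.*, 2005.
- *The Downarowicz–Newhouse bound for symbolic extension entropy.* arXiv:2612.32212, 2026.
- Feng, P. and Meng, C. Recursive memory for prediction and generation. arXiv:2611.13760, 2026.
- Hartmanis, J. and Stearns, R. E. On the computational complexity of algorithms. *Trans. AMS*, 1965.
- Hennie, F. C. and Stearns, R. E. Two-tape simulation of multitape Turing machines. *J. ACM*, 1966.
- Jelassi, S., Brandfonbrener, D., Kakade, S., and Malach, E. Repeat after me: Transformers are better than state space models at copying. *ICML*, 2024.
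- Jia, C. Text generation as continuous latent dynamics via reinforcement learning. *ICML*, 2026.
- Luo, C. and Yang, D. Symbolic extension of $C^{1,\alpha}$ maps in arbitrary dimensions. arXiv:2608.05701, 2026.
- Moore, C. Unpredictability and undecidability in dynamical systems. *Phys. Rev. Lett.*, 1990.
- Moore, C. Dynamical recognizers: Real-time language recognition by analog computers. *Theoret. Comput. Sci.*, 1998.
- Pătraşcu, M. and Demaine, E. D. Logarithmic lower bounds in the cell-probe model. *SIAM J. Comput.*, 2006.
- Siegelmann, H. T. and Sontag, E. D. Analog computation via neural networks. *Theoret. Comput. Sci.*, 1994.
- Yomdin, Y. Volume growth and entropy. *Israel J. Math.*, 1987.
- Zhou, Y. The impossibility triangle of long-context modeling. arXiv:2605.05066, 2026.

## A. Proofs

### A.1. Proof of Theorem 4.5

Suppose the KL error is at most $0.01$. Data processing, Pinsker's inequality and Jensen's inequality bound the probability of a wrong first token by $0.02+\sqrt{0.005}<0.1$. So it suffices to prove the first claim.

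Let $h(\delta)$ be the binary entropy of $\min(\delta,1/2)$. This function is concave and nondecreasing, and $h(0.105)<0.485$. Put $\lambda=T/(\eta\sigma)$, and let $\lambda_0$ be a large constant.

**The case $\lambda<\lambda_0$.** Use *plain retrieval*. Its prompts are $D\langle i\rangle$ with $D\in\{0,1\}^N$ and $0\le i<N=\lfloor\eta\ell/2\rfloor$, and the answer is $D_i$. At most $2^{N+\ell}$ histories of each length are prefixes of prompts, and all others behave identically. So $\operatorname{rate}_0\le3\eta$.

Cover the states $X(D)$ by at most $2^{Cd(1+L)\ell}$ disjoint sets of diameter at most $T^{-\kappa}e^{-L\ell}/200$. Let $W$ be the set containing $X(D)$. Running the model from a representative of $W$ changes the log-probability of each answer by at most $0.005$. We can therefore guess $D_i$ from $W$ with average error at most $0.105$. Fano's inequality gives $H(W)\ge N(1-h(0.105))\ge N/2$. Hence $d(1+L)\ge c\eta$, which suffices because $g(\lambda)\le g(\lambda_0)$.

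From now on $\lambda\ge\lambda_0$. Use Definition 4.4 with
$$M=2\lceil\log\lambda\rceil,\qquad J=\lfloor\log(\lambda/4)/\log M\rfloor .$$
Then $c\,g(\lambda)\le J\le M$ and $\eta n\le T/4$, so every prompt is shorter than $T$. There are $\eta n$ queries for each $j$.

Call $[mk_j,(m+1)k_j)\subseteq[0,n)$, for an integer $m$, a *$j$-interval*. The definition of the blocks gives three properties.

- **(B1)** $B_j(t)\subseteq B_{j+1}(t)$.
- **(B2)** $B_j(t)$ is constant on each $j$-interval.
- **(B3)** In the two halves of a $(j+1)$-interval, $B_j(t)$ runs through the same $M/2$ disjoint blocks.

**Step 1: The lookahead rate.** Fix a history length $p$ and a lookahead $k$. We count the classes of the relation $\rho_k=0$.

Histories that are not prefixes of prompts form one class. If a prefix contains the complete address $\langle i\rangle$, its class is determined by $(t,i,D_i)$. This gives at most $2T^2$ classes.

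Consider any other prefix. A prompt extending it by at most $k$ tokens has $k_j\le k$ and $\eta n+t+\ell\in(p,p+k]$. If $k<k_0$, there is no such prompt. Otherwise let $j^*\le J$ be the largest index with $k_{j^*}\le k$. By (B1) and (B2), the queried index lies in a set that depends only on $p$ and $k$, of size at most
$$(k/k_{j^*}+2)\,\eta k_{j^*}\le3\eta k.$$
The class is determined by the data bits of the history with indices in this set, together with its partial address. There are fewer than $2^\ell$ partial addresses. Therefore
$$H_k(0)\le\log\big(1+2T^2+2^{3\eta k+\ell}\big)\le3\eta(k+\ell).$$

**Step 2: The entropy of trajectories.** Let $D$ be uniform, and put $Y_t(D)=X(D\#^t)$ for $0\le t<n$. Then $Y_{t+1}=F_t(Y_t)$, where the flow map $F_t$ does not depend on $D$. Grönwall's inequality, applied to the variational equation, gives
$$\|F_t'\|\le e^L,\qquad \operatorname{Lip}(F_t')\le S:=2^\sigma e^{2L}.\tag{1}$$
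The chain rule gives the same bounds for a composition of Euler steps.

For an interval $I\subseteq[0,n)$ of integers, call a partition of the data strings *$(I,u)$-fine* if any $D,D'$ in a common cell satisfy
$$\|Y_t(D)-Y_t(D')\|\le2^{-u}\quad\text{for all }t\in I.$$
Let $\mathcal H(I,u)$ be the least entropy of such a partition. Taking common refinements shows that $\mathcal H$ is subadditive in $I$.

Define the linearized orbit operator $\Gamma_I(D)$ on $(\mathbb R^d)^I$ by
$$(\Gamma_Iv)_t=v_{t+1}-F_t'(Y_t(D))\,v_t\qquad(t,t+1\in I).$$
It is surjective, and its kernel has dimension $d$. Let $\nu_I(\alpha)$ be the number of its $d(|I|-1)$ singular values that are smaller than $2^{-\alpha}$. This number depends on $D$. We omit the subscript when $I=[0,n)$.

Finally, set $A=20\kappa(1+L)$.

**Lemma A.1 (Cost of Refinement).** *If $u\ge A\sigma$, then*
$$\mathcal H(I,5u/4)\le\mathcal H(I,u)+u\big(d+\mathbb E\,\nu_I(u/2)\big).$$

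*Proof.* Take an optimal $(I,u)$-fine partition. In each cell choose a string $D^\circ$ minimizing $\nu_I(u/2)$, and call the minimum $\nu^\circ$. For $D$ in this cell, put $v_t=Y_t(D)-Y_t(D^\circ)$. Taylor's formula and (1) give
$$\|v\|\le\sqrt T\,2^{-u},\qquad \|\Gamma_I(D^\circ)v\|\le\sqrt T\,S\,2^{-2u}.$$

Let $V$ be spanned by the kernel of $\Gamma_I(D^\circ)$ and its right singular vectors with singular value below $2^{-u/2}$. Then $\dim V=d+\nu^\circ$. Since $u\ge A\sigma$, the component of $v$ orthogonal to $V$ has norm at most
$$\sqrt T\,S\,2^{-3u/2}\le\tfrac14\,2^{-5u/4}.$$
The components in $V$ can be covered by at most
$$\big(1+8\sqrt T\,2^{u/4}\big)^{\dim V}\le2^{u(d+\nu^\circ)}$$
balls of radius $\frac14 2^{-5u/4}$.

Split each cell according to these balls. The result is $(I,5u/4)$-fine. The entropy grows by at most $u(d+\mathbb E\nu^\circ)$, and $\mathbb E\nu^\circ\le\mathbb E\nu_I(u/2)$. □

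**Lemma A.2 (One Budget for All Scales).** *For every $D$ and every family of disjoint intervals $I$, we have $\sum_I\nu_I(\alpha)\le\nu(\alpha)$. Moreover, with $u_r=A\sigma(5/4)^r$,*
$$\sum_{r\ge0}u_r\,\nu(u_r/2)\le Adn .$$

*Proof.* The matrix $\bigoplus_I\Gamma_I\Gamma_I^\top$ is a principal submatrix of $\Gamma\Gamma^\top$. Cauchy interlacing gives the first claim.

Deleting the first $d$ columns of $\Gamma$ leaves a triangular matrix with unit diagonal. By the Cauchy–Binet formula, the singular values $s_i$ of $\Gamma$ satisfy $\prod_is_i\ge1$. Also $s_i\le1+e^L$. Hence
$$\int_0^\infty\nu(\alpha)\,d\alpha=\sum_i\log^+\frac1{s_i}\le\sum_i\log^+s_i\le2dn(1+L).$$
Since $\nu$ is nonincreasing, $u_r\nu(u_r/2)\le10\int_{2u_r/5}^{u_r/2}\nu(\alpha)\,d\alpha$. These ranges of integration do not overlap, so summing over $r$ proves the second claim. □

**Step 3: Repeated data save entropy.** For a query $q$, let $\delta_q$ be the model's error probability, averaged over $D$. Put $\gamma_q=\frac12-h(\delta_q+0.005)$. The average of the $\delta_q$ is at most $0.1$, so concavity gives
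$$\sum_q\gamma_q\ge0.015\,J\eta n.\tag{2}$$

**Lemma A.3 (Saving from Merging).** *Let $K$ be a $(j+1)$-interval with halves $K_1$ and $K_2$. If $u\ge Ak_j$, then*
$$\mathcal H(K,u)\le\mathcal H(K_1,u)+\mathcal H(K_2,u)-\sum_{q=(j,t,i):\ t\in K}\gamma_q .$$

*Proof.* Let $W_1,W_2$ be the cells containing $D$ in optimal partitions for the two halves.

Fix a query $q=(j,t,i)$ with $t\in K_m$, where $m\in\{1,2\}$. Its answer is read $\ell+k_j\le2k_j$ tokens after the state $Y_t$. Replacing $D$ by a fixed representative of $W_m$ therefore changes the log-probability of each answer by at most
$$T^\kappa e^{2Lk_j}2^{-u}\le0.005.$$
Sample an answer using this representative, and replace any nonbinary answer by $0$. This guesses $D_i$ from $W_m$ with error at most $\delta_q+0.005$. By Fano's inequality, $H(D_i\mid W_m)\le h(\delta_q+0.005)$.

Let $Z$ be the restriction of $D$ to the union of the blocks in (B3). Each index of $Z$ occurs in exactly one query $(j,t,i)$ with $t\in K_1$ and exactly one with $t\in K_2$. Thus
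$$I(W_1;W_2)\ge H(Z)-H(Z\mid W_1)-H(Z\mid W_2)\ge\sum_{q=(j,t,i):\ t\in K}\gamma_q .$$
The common refinement of the two partitions is $(K,u)$-fine, and its entropy is $H(W_1)+H(W_2)-I(W_1;W_2)$. □

**Step 4: Summing over scales.** Let $U_j$ be the least $u_r$ with $u_r\ge Ak_j$, so that $U_j\le\frac54Ak_j$. Set $U_{-1}=U_0=u_0$, and define
$$\Phi_j=\sum_{j\text{-intervals }I}\mathcal H(I,U_{j-1}).$$

For a $0$-interval, it suffices to locate the first state in a set of diameter $2^{-u_0}e^{-L\sigma}$. This takes at most $(1+4T^{\kappa+1}2^{u_0}e^{L\sigma})^d\le2^{2u_0d}$ sets. There are $n/\sigma$ such intervals, so $\Phi_0\le2Adn$.

To pass from $\Phi_j$ to $\Phi_{j+1}$, first use subadditivity to join the $j$-intervals into the $2n/k_{j+1}$ halves of $(j+1)$-intervals. Next refine each half from $U_{j-1}$ to $U_j$, using Lemma A.1 and the first claim of Lemma A.2. Finally apply Lemma A.3. This gives
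$$\Phi_{j+1}\le\Phi_j+\sum_{r:\ U_{j-1}\le u_r<U_j}u_r\Big(\frac{2dn}{k_{j+1}}+\mathbb E\,\nu(u_r/2)\Big)-\sum_{q=(j,t,i)}\gamma_q .$$

Since $\sum_{u_r<U_j}u_r\le4U_j\le5Ak_j$, the terms with $2dn/k_{j+1}$ contribute at most $10Adn/M$. Now sum over $j<J$. Each $r$ occurs at most once, so Lemma A.2 and (2) give
$$0\le\Phi_J\le2Adn+\frac{10J}{M}Adn+Adn-0.015\,J\eta n .$$
As $J\le M$, we obtain $13Ad\ge0.015\,\eta J$. Hence $d(1+L)\ge c\,\eta\,g(\lambda)$. □

### A.2. Proof of Theorem 4.6

We maintain one summary of the history for each time scale. Each summary is computed from the next longer one, written deep in the digits of the state, and brought forward before it is needed.

**Step 1: Operations on digits.** A *track* of width $W$ is a group of $W$ coordinates holding a finite sum $\sum_{i\ge0}\xi_i4^{-i}$ with $\xi_i\in\{0,1\}^W$. We call $\xi_i$ the digit at position $i$. The *$n$-prefix* consists of positions $0,\dots,n-1$.

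**Lemma A.4 (Digit Operations).** *On such states, each operation below is a composition of $O(1)$ time-one flows of smooth fields with bounded coordinates.*

1. ***Lookup.** Add to one track an arbitrary function $G$ of the $n$-prefixes of other tracks, where the entries of $G$ have absolute value at most $2\cdot4^{-p}$. The first and second derivatives of the field have norm $O(d^34^{2n-p})$.*
2. ***Tape step.** For tracks $y,z$ of equal width, remove the first digit of $y$ and insert it at the front of $z$, shifting the other digits. Both derivatives have norm $O(1)$.*
3. ***Slide.** Let $P\subseteq[0,K)$ be a set of positions, and let $f:P\to[0,K)$ be injective with $|f(i)-i|\le1$. On a track that vanishes outside $P$, move each digit from $i$ to $f(i)$, using a scratch track that starts and ends at zero. The derivatives have norms $O(1)$ and $O(4^K)$.*

*Tape steps and slides on disjoint tracks can run in parallel with the same bounds.*

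*Proof.* For disjoint groups of coordinates $y$ and $z$, the update $y\leftarrow y+\varphi(z)$ is the time-one flow of $\dot y=\varphi(z)$, $\dot z=0$.

For a lookup, fix a smooth $\beta:\mathbb R\to[0,1]$ that equals 1 on $[0,4/3]$ and is supported in $(-1,3)$. For a prefix $\omega$ with numerical value $z_\omega$, put
$$\chi_\omega(z)=\prod_c\beta\big(4^n(z_c-z_{\omega,c})\big),$$
where $c$ runs over the source coordinates. Then $\chi_\omega=1$ on states with prefix $\omega$. Distinct prefix values differ by at least $4\cdot4^{-n}$ in some coordinate, so the supports are disjoint. Use $\varphi=\sum_\omega G(\omega)\chi_\omega$. Its derivative of order $r\le2$ has norm $O(d^{r+1/2}4^{rn-p})$.

For a tape step, fix smooth compactly supported functions $\iota$ and $\theta$. Let $\iota$ be the identity on $[0,2]$. Let $\theta$ equal 0 on $[0,1/3]$ and 1 on $[1,4/3]$. Apply, coordinate by coordinate,
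$$z\leftarrow z/4,\qquad z\leftarrow z+\theta(y),\qquad y\leftarrow y-\theta(z),\qquad y\leftarrow4y .$$
The two scalings are flows of $\mp(\ln4)\,\iota$.

For a slide, consider the induced bijection between the finite sets of values of one coordinate. Two inputs that first differ at position $i$ are at least $\frac23 4^{-i}$ apart, and their images are at most $\frac43 4^{-(i-1)}$ apart. So this bijection is 8-Lipschitz, and by symmetry so is its inverse. Extend the two maps to functions $\varphi,\tilde\varphi$ on $\mathbb R$, using rescaled copies of a fixed smooth step between consecutive points and constants outside. All gaps are at least $4^{-K}$, so the derivatives are $O(1)$ and $O(4^K)$. With scratch track $z$, apply
$$z\leftarrow z+\varphi(y),\qquad y\leftarrow y-\tilde\varphi(z),\qquad y\leftarrow y+\iota(z),\qquad z\leftarrow z-\iota(y).$$

The last two operations act on disjoint pairs of coordinates, so their derivative bounds do not depend on the number of coordinates. □

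**Step 2: Levels and summaries.** Put $\lambda=T/(\eta\sigma)$, $M=4\lceil g(\lambda)\rceil$ and $k_0=160\ell$. For $j\ge1$:

- If $16k_{j-1}\le\sigma$, call level $j$ *short* and set $k_j=4k_{j-1}$.
- Otherwise call level $j$ *long* and set $k_j=Mk_{j-1}$.

Stop at the least $J\ge0$ with $k_J\ge T/\eta$. Then $J\le\ell$, and the short levels come first.

For the long levels, the numbers $k_{j-1}$ lie in $(\sigma/16,T/\eta)$ and grow by the factor $M$. Since $\log M\ge\frac12\log\log(\lambda+16)$, there are at most $1+4g(\lambda)$ long levels.

For $1\le j\le J$ and each multiple $\tau<T$ of $k_j$, fix a smallest $\varepsilon$-net in $(\mathcal A^\tau,\rho_{3k_j})$. Its elements can be encoded with $4\eta k_j$ bits. Define
$$\tau_j(t)=\max\{0,\ (\lfloor t/k_j\rfloor-1)k_j\}.$$
Then $t-\tau_j(t)<2k_j$. If $\tau_j(t)>0$, then also $t-\tau_j(t)\ge k_j$.

Given a text $a_0a_1\cdots$, let $w_{J+1}(t)$ be the true history $a_{<t}$. For $j=J,\dots,1$, let the *summary* $m_{j,\tau}$ be the net element nearest to $w_{j+1}(\tau)$, with a fixed rule for ties, and put
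$$w_j(t)=m_{j,\tau_j(t)}\,a_{\tau_j(t)}\cdots a_{t-1}.$$
We have $\rho_k(wv,w'v)\le\rho_{k+|v|}(w,w')$, and $k_{j+1}\ge3k_j$ for $j<J$. Downward induction with the triangle inequality gives
$$\rho_{k_j}(w_j(t),a_{<t})\le(J+1-j)\varepsilon .$$
A policy that outputs $\pi_{\rm ref}(\cdot\mid w_1(t))$ is therefore $\ell\varepsilon$-accurate. Summaries with $\tau=0$ are empty words and need no storage.

**Step 3: Storage and delivery.** A *clock track* of width one holds the $\ell$ bits of $t$. It is updated by a time-dependent translation.

A *token track* packs $Q=100M\eta$ tokens into each digit. The token $a_t$ is added by a translation to slot $t\bmod Q$ of position 0. When $Q$ divides $t$, the track is first scaled by $1/4$. The last $m$ tokens thus occupy at most the first $m/Q+2$ positions.

Each summary $m_{j,\tau}$ with $\tau>0$ follows the schedule below, cut off at the horizon.

| Time | Action |
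|---|---|
| $\tau$ | Write it by a lookup, starting at position $k_j/2$. |
| $\tau$ to $\tau+k_j$ | Deliver it into the $(k_{j-1}/10)$-prefix of a track. |
| $\tau+k_j$ to $\tau+3k_j$ | Leave it at rest. |
| $\tau+3k_j$ to $\tau+4k_j$ | Undo the delivery in reverse order. |
| $\tau+4k_j$ | Erase it by a lookup. |

Erasures precede writes at equal times. Four storage locations per level therefore suffice, indexed by $\tau/k_j\bmod4$.

*Delivery at a short level.* There are 16 tracks of width $320\eta$, indexed by $(j\bmod4,\ \tau/k_j\bmod4)$, each with a scratch track. A summary has $k_j/80$ digits. It slides by one position per token until it occupies $[k_j/80,k_j/40)$, and $k_j/40=k_{j-1}/10$.

The summary always stays within $[k_j/80,k_j)$. These ranges are disjoint for levels sharing a track, because $k_{j+4}=256k_j$. So all the moves on one track during one token form a single slide, with $K\le\sigma/4$.

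*Delivery at a long level.* Each of the four locations of the level has its own pair of tracks $(y,z)$ of width $16\eta$. The summary is written at positions $[k_j/2,3k_j/4)$ of $y$. During delivery the pair makes one tape step per token.

All long levels share one further track, the *store*, of width $320M\eta$. Level $j$ owns its positions $[k_{j-1}/20,k_{j-1}/10)$. These ranges are disjoint. The range of level $j$ holds $16\eta k_j$ bits, which is room for four summaries.

Whenever a digit of the summary is at position 0 of $y$, a lookup adds its bits to their reserved cells in the store, before the tape step. Undoing the delivery uses tape steps with $y$ and $z$ exchanged, and subtracts these bits again.

*The lookups are well defined.* We claim that at times $\tau$ and $\tau+4k_j$, the summary $m_{j,\tau}$ is a function of the $(k_j/10)$-prefixes of tracks other than its own.

For $j=J$, the whole history occupies at most $T/Q+2\le k_J/10$ positions of the token track.

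For $j<J$, put $\tau'=\tau_{j+1}(\tau)$. The summary is a function of $m_{j+1,\tau'}$ and the tokens $a_{\tau'},\dots,a_{\tau-1}$. We have $\tau+4k_j<\tau'+3k_{j+1}$. So at both times these tokens are among the last $3Mk_j$, which occupy at most $3k_j/100+2\le k_j/10$ positions. If $\tau'>0$, then also $\tau\ge\tau'+k_{j+1}$. Hence at both times $m_{j+1,\tau'}$ is at rest in the $(k_j/10)$-prefix of its track. That track is either the store or has a different index $j\bmod4$. This proves the claim.

On prefixes that never occur, we set each lookup to zero. Induction on time now shows that the schedule is carried out correctly for every text.

**Step 4: Dimension and regularity.** The short levels use $O(\eta)$ coordinates in total, and each long level uses $O(\eta)$. The store and the token track use $O(M\eta)$. Hence $d=O(\eta\,g(\lambda))$, and in particular $d\le T^2$.

A write or an erasure has $n=k_j/10$ and $p=k_j/2$. An update of the store has $n=1$ and $p\ge k_0/20=8\ell$. In every case $p-2n\ge8\ell-2$, so both derivatives of each lookup field have norm $O(T^{-10})$.

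Within $(t,t+1]$, perform the erasures and writes first, then the deliveries and their reversals, and finally the token and clock updates. This takes $O(\ell)$ lookups and $O(1)$ other stages, since tape steps and slides run in parallel.

Give each lookup a time interval of length $\Theta(1/\ell)$, and each other stage an interval of length $\Theta(1)$. Multiply each field by a smooth nonnegative time bump of integral one, supported in its interval. Let $b$ be the sum. Then
$$\|b\|=O(\sqrt d),\qquad\|\partial_Xb\|=O(1),\qquad\|\partial_X^2b\|=O(2^{\sigma/2}).$$
The last bound is at most $2^\sigma$ for large $T$. If $\sigma=\ell$, there are no short levels, and it improves to $O(1)$.

Finally, the $(k_0/10)$-prefix of the state at time $t$ determines $t$ and $w_1(t)$. Indeed, it contains the clock, the resting summary $m_{1,\tau_1(t)}$ and the last $2k_1$ tokens. If $J=0$, it contains the whole history. Define the policy as the softmax of the logits
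$$\sum_\omega\chi_\omega(X)\ln\pi_{\rm ref}(a\mid w_\omega),$$
where $\omega$ runs over the $16\ell$-prefixes that occur at integer times $t<T$, and $w_\omega$ is the word $w_1(t)$ that $\omega$ determines. Since $|\ln\pi_{\rm ref}|\le T$, each log-probability has Lipschitz constant $O(Td\,4^{16\ell})=O(T^{35})$, which is at most $T^\kappa$ for large $T$. On the reachable states this policy outputs $\pi_{\rm ref}(\cdot\mid w_1(t))$, as Step 2 requires. □
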